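# Belief Propagation with Weights Above One: Tight Lower Bounds up to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that reweighted belief propagation gives a lower bound on the log partition function of any positive pairwise Markov random field once its edge weights exceed one by explicit, locally computable amounts. Let $d$ bound the degree and $J$ the coupling strength. If $(d-1)\tanh^2J\le1$, the excess weight vanishes as the girth grows. On nearly every graph with $n$ nodes, the bound and the Bethe approximation are then exact to within $o(n)$, for all potentials simultaneously, including potentials chosen after seeing the graph. The threshold is sharp. It allows couplings of order $1/\sqrt d$, where the classical conditions for belief propagation allow $1/d$. We also prove that, on nearly every sparse graph, the Bethe approximation is an upper bound up to $o(n)$ for all potentials of any strength. Within a constant factor of the threshold, we obtain exactness on every locally tree-like sequence of graphs.

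## 1 INTRODUCTION

Evaluating or fitting a graphical model requires its log partition function, which is intractable on most graphs with cycles. Variational methods replace it by the value of an optimization problem. One would like that value to be both a guaranteed bound and accurate.

Loopy belief propagation (BP) is often accurate. Its fixed points are stationary points of the Bethe free energy (Yedidia et al., 2005). The Bethe value is a lower bound for attractive binary models (Ruozzi, 2012), but with mixed interactions it can err in either direction. For arbitrary potentials, the standard guarantees require the uniqueness condition $(d-1)\tanh J<1$ (Ihler et al., 2005; Mooij and Kappen, 2007).

Reweighting the edges supplies bounds. Tree reweighted BP (TRBP) gives upper bounds (Wainwright et al., 2005). Liu and Ihler (2010) showed that the same updates give lower bounds when one spanning tree has positive weight and the others have negative weight, and they asked whether these bounds can be tightened. On graphs with many more edges than nodes, both methods use edge weights far from the value one used by BP. Liu and Ihler observed that reaching BP takes several positive trees, where their reversed Jensen's inequality fails.

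In this paper we prove lower bounds in that region and determine when they are tight. There are three main steps.

1. **A lower bound on every graph.** If the weights exceed one by enough to pass a local test, then every locally consistent set of beliefs certifies a lower bound. The required excess tends to zero with the girth when $(d-1)\tanh^2J\le1$, and otherwise it cannot.
2. **An upper bound on nearly every graph.** Outside a superexponentially small family of sparse graphs, no choice of potentials makes the log partition function exceed the Bethe optimum by $\varepsilon n$. Hence the lower bound is asymptotically exact up to and including the threshold.
3. **An upper bound on every locally tree-like graph.** At couplings smaller by a constant factor, there are no exceptional graphs other than those with many short cycles.

Uniformity over potentials matters for learning, where the potentials are fitted on a given graph and so depend on it.

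Section 2 fixes notation and Section 3 states the main theorem. Section 4 computes the curvature of the free energy. Sections 5–7 carry out the three steps. We discuss related work in Section 8, give examples in Section 9, and conclude in Section 10.

## 2 BACKGROUND

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$ and $m$ edges. Each node carries a variable $x_i$ in a set $\mathcal X$ of size $q\ge2$. For real-valued potentials $\theta$, put

$$\theta(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{(i,j)\in E}\theta_{ij}(x_i,x_j),\qquad \Phi(\theta)=\log\sum_xe^{\theta(x)}.$$

### 2.1 REWEIGHTED BP

The local polytope $\mathbb L(G)$ consists of node and edge distributions $\tau=\{\tau_i,\tau_{ij}\}$ such that $\tau_{ij}$ has marginals $\tau_i$ and $\tau_j$. Write $H$ for entropy and $I$ for mutual information. For edge weights $\mu_e\geq 1$, define

$$\mathcal F_\mu(\tau)=\langle\theta,\tau\rangle+\sum_{i\in V}H(\tau_i)-\sum_{e\in E}\mu_eI(\tau_e),\qquad \Psi_\mu(\theta)=\max_{\tau\in\mathbb L(G)}\mathcal F_\mu(\tau).$$

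Stationary points of $\mathcal F_\mu$ correspond to fixed points of the updates

$$M_{ij}(x_j)\propto\left[\sum_{x_i}e^{\theta_i(x_i)+\theta_{ij}(x_i,x_j)/\mu_{ij}}\,\frac{\prod_{k:(k,i)\in E}M_{ki}(x_i)}{M_{ji}(x_i)^{1/\mu_{ij}}}\right]^{\mu_{ij}}\tag{1}$$

(Wiegerinck and Heskes, 2003; Liu and Ihler, 2010). Taking $\mu\equiv1$ gives the Bethe approximation $\Phi_B=\Psi_1$, with entropy $H_B(\tau)=\sum_iH(\tau_i)-\sum_eI(\tau_e)$. Naïve mean field restricts $\mathcal F_\mu$ to product beliefs, so it never exceeds $\Psi_\mu$. Since $0\le I\le\log q$,

$$\Phi_B-\log q\sum_e(\mu_e-1)\le\Psi_\mu\le\Phi_B.\tag{2}$$

### 2.2 COUPLING STRENGTH AND GRAPH FAMILIES

The *strength* of an edge is

$$J_e=\tfrac14\max_{s,s',t,t'}\big|\theta_e(s,t)-\theta_e(s',t)-\theta_e(s,t')+\theta_e(s',t')\big|.$$

An Ising interaction $Jx_ix_j$ on $\{-1,1\}$ has strength $|J|$. Let $\Omega_J(G)$ be the set of potentials with $J_e\le J$ on every edge. Node potentials are unrestricted. For a degree bound $d\geq 2$, we write

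$$\kappa=(d-1)\tanh^2J.$$

The Kesten–Stigum threshold of the Ising model on the $d$-regular tree is $\kappa=1$.

A node is *$r$-acyclic* if its ball of radius $r$ induces a tree. A sequence of graphs with $n\to\infty$ is *locally tree-like* if, for each $r$, all but $o(n)$ nodes are $r$-acyclic.

**Definition 2.1.** *A family of graphs is negligible if there is $c>0$ such that, for all large $n$ and all $m$, it contains at most $n^{m-cn}$ graphs on $\{1,\dots,n\}$ with $m$ edges.*

There are $n^me^{O(n)}$ graphs that are $d$-regular, where $m=dn/2$, so a negligible family contains an $n^{-\Omega(n)}$ fraction of them. More generally, a negligible family with $m=O(n)$ has probability $n^{-\Omega(n)}$ in any model that gives each such graph probability at most $n^{-m}e^{O(n)}$. Examples are random bipartite regular graphs, sparse Erdős–Rényi graphs and sparse block models.

## 3 THE THRESHOLD

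**Theorem 3.1.** *Fix $d\ge3$, $q\ge2$ and $J>0$.*

*(a) Suppose $\kappa\le1$, and let $\varepsilon>0$. Every graph $G$ of maximum degree at most $d$ has explicit weights $\mu\ge1$, depending only on $G,d,q,J,\varepsilon$, such that*

$$\mathcal F_\mu(\tau)\le\Phi(\theta)\qquad\text{for all }\theta\in\Omega_J(G),\ \tau\in\mathbb L(G).$$

*Outside a negligible family of such graphs, we also have*

$$\Phi(\theta)-\varepsilon n\le\Psi_\mu(\theta)\le\Phi_B(\theta)\le\Phi(\theta)+\varepsilon n\qquad\text{for all }\theta\in\Omega_J(G).$$

*(b) Suppose $\kappa>1$. There is $c>0$ such that, with probability tending to one, a uniformly random $d$-regular graph carries some $\theta\in\Omega_J(G)$ with $\Phi_B(\theta)\ge\Phi(\theta)+cn$. Such graphs exist with arbitrarily large girth. On them, weights $\mu\ge1$ can satisfy $\Psi_\mu(\theta)\le\Phi(\theta)$ only if $\sum_e(\mu_e-1)\ge cn/\log q$.*

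The proof is completed in Section 6. Every fixed point of (1) gives a valid bound in (a). Tightness refers to the global maximum of $\mathcal F_\mu$. As with mean field, the objective can have many local maxima, and we do not claim that (1) finds the best one.

## 4 CURVATURE OF THE FREE ENERGY

Call $\tau\in\mathbb L(G)$ *edge-optimal* if each $\tau_e$ maximizes $\langle\theta_e,\tau_e\rangle-\mu_eI(\tau_e)$ given its two marginals. Fix such a $\tau$, and put $h_e=J_e/\mu_e$.

Let $L_j$ be the space of mean-zero functions on the support of $\tau_j$, with the $L^2(\tau_j)$ norm. For $e=(j,k)$, define $R_{kj}:L_j\to L_k$ by $R_{kj}f=\mathbb E_{\tau_e}[f(x_j)\mid x_k]$. Its adjoint is $R_{jk}$. The following is a form of the contraction bound of Birkhoff (1957).

**Lemma 4.1.** *On the product of the supports, $\tau_e(s,t)=\alpha(s)\alpha'(t)e^{\theta_e(s,t)/\mu_e}$ for some positive $\alpha,\alpha'$. Moreover, $\|R_{kj}\|\le\tanh h_e$.*

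*Proof.* If $\tau_e$ had a zero on the product of the supports, mixing in $\tau_j\otimes\tau_k$ would increase its entropy at an infinite rate. So $\tau_e$ is positive there, and Lagrange multipliers give the stated form.

Consider the conditional laws of $x_k$ given two values of $x_j$. Their likelihood ratio varies by a factor of at most $e^{4h_e}$. The odds they assign to any event therefore differ by at most that factor, and the probabilities differ by at most $\tanh h_e$. The same holds with $j$ and $k$ exchanged.

Hence both $R_{jk}$ and $R_{kj}$ multiply $\max f-\min f$ by at most $\tanh h_e$. Applying this to eigenfunctions shows that all eigenvalues of $R_{jk}R_{kj}$ are at most $\tanh^2h_e$. □

On $L_j\oplus L_k$, define the self-adjoint operators

$$C_e(g_j,g_k)=(R_{jk}g_k,\ R_{kj}g_j),\qquad A_e=(\mathrm{Id}+C_e)^{-1}-\mathrm{Id}.$$

Let $Q_e(f_j,f_k)$ be the quadratic form of $A_e$.

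**Lemma 4.2.** *For any $f=(f_j)\in\bigoplus_jL_j$ there is a line segment $\tau^\zeta$ in $\mathbb L(G)$, defined for small $|\zeta|$, with $\tau^0=\tau$, $\tau_j^\zeta=\tau_j(1+\zeta f_j)$ and*

$$-\frac{d^2}{d\zeta^2}\mathcal F_\mu(\tau^\zeta)\Big|_{\zeta=0}=\sum_j\|f_j\|^2+\sum_{e=(j,k)}\mu_eQ_e(f_j,f_k).\tag{3}$$

*The edge terms have the following properties.*

*(i) If $f_k=R_{kj}f_j$, then $A_e(f_j,f_k)=(0,-f_k)$, so $Q_e=-\|f_k\|^2$.*

*(ii) $Q_e\le\sinh^2h_e\,(\|f_j\|^2+\|f_k\|^2)+2\sinh h_e\cosh h_e\,\|f_j\|\|f_k\|$.*

*(iii) $Q_e\ge-2\langle f_k,R_{kj}f_j\rangle$.*

*Proof.* For each edge let $(g_j,g_k)=(\mathrm{Id}+C_e)^{-1}(f_j,f_k)$, and put $f_e=g_j(x_j)+g_k(x_k)$. The conditional expectations of $f_e$ are $f_j$ and $f_k$, so $\tau_e^\zeta=\tau_e(1+\zeta f_e)$ has the required marginals. Also $\|f_e\|^2=Q_e+\|f_j\|^2+\|f_k\|^2$.

The second derivatives of $H(\tau_j^\zeta)$ and $H(\tau_e^\zeta)$ are $-\|f_j\|^2$ and $-\|f_e\|^2$. That of $I(\tau_e^\zeta)$ is therefore $Q_e$, which gives (3).

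For (i), note that $(\mathrm{Id}+C_e)(f_j,0)=(f_j,f_k)$. For (ii), write

$$A_e=C_e^2(\mathrm{Id}-C_e^2)^{-1}-C_e(\mathrm{Id}-C_e^2)^{-1}.$$

By Lemma 4.1, the first term is block diagonal with norm at most $\sinh^2h_e$. The second is block off-diagonal with norm at most $\sinh h_e\cosh h_e$. For (iii), use $(1+x)^{-1}-1\ge-x$ for $x>-1$. □

## 5 LOWER BOUNDS FROM WEIGHTS ABOVE ONE

In negative TRBP, the excess weight on one tree pays for the edges outside it. Here each node has its own tree, and the payment is discounted by the decay of correlations along that tree.

Let $G_i$ be the subgraph induced by $\{i,\dots,n\}$. Let $T$ be a subtree of $G_i$, rooted at $i$, that contains all edges of $G_i$ at $i$. For a node $j\ne i$ of $T$, let $e(j)$ be the edge to its parent. Define a cost $c_j$ and, from the leaves upward, a deficit $D_j$:

$$c_j=\sum_{e=(j,k)\in E(G_i)\setminus E(T)}\mu_e\sinh h_e\,\big(\sinh h_e+\mathbf 1[k\in T]\cosh h_e\big),$$

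$$D_j=c_j+\sum_{k\text{ child of }j}\tanh^2h_{jk}\,\max(D_k,0)-(\mu_{e(j)}-1).\tag{4}$$

We say that $T$ *certifies* $i$ if $D_j\le0$ for every child $j$ of $i$. The test involves only the graph, the strengths and the weights.

**Theorem 5.1.** *Let $G$ be any graph and let $\mu\ge1$. If every node has a certifying tree, then $\Psi_\mu(\theta)\le\Phi(\theta)$.*

*Proof.* Consider a model on $G_i$ with the given edge potentials and arbitrary node potentials. Let $\Psi^s$ be the maximum of $\mathcal F_\mu$ subject to $\tau_i$ being the point mass at $s$. We show that

$$\Psi_\mu\le\log\sum_se^{\Psi^s}.\tag{5}$$

This suffices. When $\tau_i$ is a point mass, the mutual informations at $i$ vanish. Thus $\Psi^s-\theta_i(s)$ is the value of $\Psi_\mu$ on $G_{i+1}$, with $\theta_{ij}(s,\cdot)$ added to the potential of each neighbor $j$. The true log partition function satisfies the corresponding recursion with equality, so the theorem follows by downward induction on $i$.

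To prove (5), fix $\eta>0$ and let $\tau$ maximize the continuous function

$$\mathcal G(\tau)=\mathcal F_\mu(\tau)-H(\tau_i)-\sum_s\tau_i(s)\Psi^s+\eta\sum_s\tau_i(s)^2$$

over $\mathbb L(G_i)$. Then $\tau$ is edge-optimal. Suppose that $\tau_i$ is not a point mass, and choose $f_i\ne0$ in $L_i$. Extend it down the certifying tree $T$ by setting $f_k=R_{kj}f_j$ when $k$ is a child of $j$. Set $f_k=0$ outside $T$.

We apply Lemma 4.2(i) to the edges of $T$. To the other edges, none of which meets $i$, we apply (ii) and $2ab\le a^2+b^2$. Subtracting $H(\tau_i)$ removes the term $\|f_i\|^2$ from (3), so

$$-\frac{d^2}{d\zeta^2}\big[\mathcal F_\mu(\tau^\zeta)-H(\tau_i^\zeta)\big]_{\zeta=0}\le\sum_{j\in T\setminus\{i\}}\big(c_j-(\mu_{e(j)}-1)\big)\|f_j\|^2.\tag{6}$$

By Lemma 4.1, $\|f_k\|^2\le\tanh^2h_{jk}\,\|f_j\|^2$ when $k$ is a child of $j$. Induction from the leaves then shows that $j$ and its descendants contribute at most $D_j\|f_j\|^2$ to (6). Hence the right side of (6) is at most zero.

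The term $\eta\sum_s\tau_i^\zeta(s)^2$ has strictly positive second derivative, so $\mathcal G(\tau^\zeta)$ does too. This contradicts maximality.

Thus $\tau_i$ is a point mass, and $\max\mathcal G\le\eta$. Letting $\eta\to0$, we obtain for every $\tau$

$$\mathcal F_\mu(\tau)\le H(\tau_i)+\sum_s\tau_i(s)\Psi^s\le\log\sum_se^{\Psi^s}.\qquad\square$$

**Corollary 5.2.** *Let $G$ have maximum degree at most $d$, and let $J$ be arbitrary. Each of the following choices gives $\Psi_\mu\le\Phi$ on $\Omega_J(G)$.*

*(a) If $G$ is triangle-free, take $\mu_e=\frac12+\sqrt{\frac14+dJ^2}$ on every edge.*

*(b) For any $G$ and $r\ge1$, put*

$$\delta_r=\frac{\kappa^r\cosh^2J}{1+\kappa+\dots+\kappa^{r-1}}.$$

*Take $\mu_e=1+\delta_r$ if both endpoints of $e$ are $r$-acyclic, and $\mu_e=1+\delta_r+de^{2J}$ otherwise.*

*Proof.* (a) Let $T$ be the star at $i$ in $G_i$, and let $h=J/\mu$. Then $h^2\le1/d$, so $\sinh^2h\le h^2/(1-h^2)\le dh^2/(d-1)$. No edge joins two leaves of $T$. Hence $c_j\le dJ^2/\mu=\mu-1$.

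(b) The functions $\sinh^2x$ and $\sinh x\cosh x$ are convex on $[0,\infty)$ and vanish at zero. Each summand of $c_j$ is therefore at most its value at $\mu_e=1$, $J_e=J$.

If $i$ is not $r$-acyclic, use the star. Then $c_j\le de^{2J}\le\mu_{ij}-1$.

Otherwise use the ball of radius $r$ about $i$ in $G_i$, which is an induced tree. Only nodes at depth $r$ have a cost, and it is at most $(d-1)\sinh^2J=\kappa\cosh^2J$. By (4) and induction on $s$, a node at depth $r-s+1$ satisfies

$$D_j\le\max\{0,\ \kappa^s\cosh^2J-\delta_r(1+\kappa+\dots+\kappa^{s-1})\}.$$

At $s=r$ the right side is zero. □

If $\kappa\le1$, then $\delta_r\le\min(\kappa^r,1/r)\cosh^2J$. By (2), every graph of maximum degree at most $d$ and girth at least $2r+2$ then satisfies

$$\Phi(\theta)\ge\Phi_B(\theta)-m\,\min(\kappa^r,1/r)\cosh^2J\,\log q\qquad\text{for all }\theta\in\Omega_J(G).\tag{7}$$

## 6 AN UPPER BOUND ON NEARLY ALL GRAPHS

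We now bound $\Phi$ from above. A first moment calculation handles one choice of potentials, but its exponentially small failure probability cannot absorb a union bound over all choices. We instead prove an entropy inequality in which no potentials appear. For a distribution $p$ on $\mathcal X^n$, let $H_B(p)$ be the Bethe entropy of its marginals.

**Theorem 6.1.** *Fix $d$, $q$ and $\varepsilon>0$. Outside a negligible family, every graph with $m\le dn/2$ edges has the following property. For every distribution $p$ on $\mathcal X^n$ there is a set $S$ of at most $\sqrt n$ nodes with*

$$H(p)\le\mathbb E_{x_S}H_B\big(p(\cdot\mid x_S)\big)+\varepsilon n.\tag{8}$$

*Consequently $\Phi(\theta)\le\Phi_B(\theta)+\varepsilon n$ for all $\theta$.*

*Proof.* The case $m=0$ is subadditivity of entropy, so assume $m\ge1$ and $n$ large. Put

$$k=\Big\lfloor\frac{\log n}{8\log q}\Big\rfloor,\qquad L=q^k\le n^{1/8}.$$

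*Step 1: the exceptional graphs.* Consider a list of $m$ ordered pairs of nodes. For a labeling $\ell:V\to\mathcal X^k$, let $\nu_\ell$ be the empirical law of the node labels. Let $\pi_\ell$ be the empirical law of the label pairs along the list. Define

$$W=\sum_\ell\exp\big\{mI(\pi_\ell)-nH(\nu_\ell)\big\}.$$

Suppose the list is uniform among all $n^{2m}$ lists. For fixed $\ell$, the label pairs are independent with law $\nu_\ell\otimes\nu_\ell$. The method of types gives

$$\mathbb P(\pi_\ell=\pi)\le e^{-mD_{KL}(\pi\|\nu_\ell\otimes\nu_\ell)}\le e^{-mI(\pi)}.$$

At most $e^{nH(\nu)}$ labelings have $\nu_\ell=\nu$. Summing over types, $\mathbb EW\le(m+1)^{L^2}(n+1)^L\le e^n$.

Call a graph exceptional if all $2^mm!$ lists of its edges have $W>e^{\varepsilon kn/2}$. By Markov's inequality and $(n/2)^m/m!\le e^{n/2}$, the number of exceptional graphs is at most

$$\frac{n^{2m}}{2^mm!}\,e^{n-\varepsilon kn/2}\le n^me^{3n/2-\varepsilon kn/2}.$$

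This family is negligible. From now on, fix a graph and a list of its edges with $W\le e^{\varepsilon kn/2}$.

*Step 2: independent copies.* Draw $k$ independent samples from $p$, and label each node by its $k$ values. This random labeling has entropy $kH(p)$. The Gibbs variational inequality for $W$ gives

$$kH(p)\le n\,\mathbb EH(\nu_\ell)+m\,\mathbb E\big[H(\pi_\ell)-H(\pi_\ell^1)-H(\pi_\ell^2)\big]+\varepsilon kn/2,\tag{9}$$

where $\pi_\ell^1,\pi_\ell^2$ are the marginals of $\pi_\ell$.

The mean of $\pi_\ell$ is the law of $k$ independent draws from $p_e$, for a uniformly random edge $e$. The type of those draws is a sufficient statistic for $e$ and takes at most $(k+1)^{q^2}$ values. So their mutual information with $e$ is at most $q^2\log(k+1)$. The same reasoning applies to nodes, and concavity of entropy gives

$$\begin{aligned}m\,\mathbb EH(\pi_\ell)&\le k\sum_eH(p_e)+mq^2\log(k+1),\\ n\,\mathbb EH(\nu_\ell)&\le k\sum_iH(p_i)+nq\log(k+1).\end{aligned}\tag{10}$$

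The other two entropies in (9) need lower bounds. For $a=1,2$, let $\omega_i^a$ be the fraction of listed edges whose $a$th endpoint is $i$. Put $\omega=(\omega^1+\omega^2)/2$ and

$$\Delta(p)=\sum_{i,j\in V}\omega_i\omega_j\,\|p_{ij}-p_i\otimes p_j\|_{TV}.$$

Here $p_{ij}$ is the joint law of $(x_i,x_j)$, also when $i=j$. Total variation is subadditive over products and $\omega^a\le2\omega$, so

$$\sum_{y\in\mathcal X^k}\operatorname{Var}\pi_\ell^a(y)\le\sum_{i,j}\omega^a_i\omega^a_j\,\big\|p_{ij}^{\otimes k}-(p_i\otimes p_j)^{\otimes k}\big\|_{TV}\le4k\Delta(p).$$

By Cauchy–Schwarz, $\mathbb E\|\pi_\ell^a-\mathbb E\pi_\ell^a\|_{TV}\le\sqrt{kL\Delta(p)}$.

By Fano's inequality, two laws on $L$ points at total variation distance $t$ have entropies within $t\log L+\log2$. Since $\mathbb E\pi^a_\ell=\sum_i\omega_i^ap_i^{\otimes k}$, concavity now yields

$$\mathbb EH(\pi_\ell^a)\ge k\sum_i\omega_i^aH(p_i)-k\log q\,\sqrt{kL\Delta(p)}-\log2.\tag{11}$$

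Note that $m(\omega_i^1+\omega_i^2)$ is the degree of $i$. Substituting (10) and (11) into (9) and dividing by $k$, we find that every $p$ satisfies

$$H(p)\le H_B(p)+\frac{\varepsilon n}2+O\Big(\frac{n\log k}k\Big)+dn\log q\,\sqrt{kL\Delta(p)}.\tag{12}$$

The implied constant depends only on $d$ and $q$.

*Step 3: pinning.* We use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Let $N=\lceil\sqrt n\rceil$, and draw nodes $i,i_1,\dots,i_N$ independently from $\omega$. The chain rule gives

$$\sum_{t=0}^{N-1}\mathbb E\,I(x_i;x_{i_{t+1}}\mid x_{i_1},\dots,x_{i_t})\le\log q.$$

So some set $S$ with $|S|<N$ has $\sum_{i,j}\omega_i\omega_jI(x_i;x_j\mid x_S)\le(\log q)/N$. By Pinsker's and Jensen's inequalities,

$$\mathbb E_{x_S}\sqrt{\Delta(p(\cdot\mid x_S))}=O(n^{-1/8}).$$

On the other hand, $\sqrt{kL}=O(n^{1/16}\sqrt{\log n})$. Apply (12) to each conditional law, average, and add $H(x_S)\le\sqrt n\log q$. This proves (8).

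Finally, take $p(x)\propto e^{\theta(x)}$, and let $\tau^{x_S}\in\mathbb L(G)$ be the marginals of $p(\cdot\mid x_S)$. Then

$$\Phi=\mathbb E_p\theta(x)+H(p)\le\mathbb E_{x_S}\mathcal F_1(\tau^{x_S})+\varepsilon n\le\Phi_B+\varepsilon n.\qquad\square\tag{13}$$

**Lemma 6.2.** *Fix $d$, $r$ and $\eta>0$. The graphs of maximum degree at most $d$ in which more than $\eta n$ nodes fail to be $r$-acyclic form a negligible family.*

*Proof.* Greedily choose $t=\lceil\eta n/d^{2r+1}\rceil$ such nodes at pairwise distances greater than $2r$. Their balls of radius $r$ are disjoint, and each contains a cycle of length at most $2r+1$. Delete one edge from each of these cycles.

There are at most $n^{m-t}e^{n/2}$ possibilities for the remaining graph. The deleted edges join pairs at distance at most $2r$ in that graph, so there are at most $2^{nd^{2r+1}}$ ways to restore them. The total is $n^{m-t}e^{O(n)}$. □

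*Proof of Theorem 3.1.* (a) Choose $r$ with $\frac d2\delta_r\log q\le\varepsilon/4$, and use the weights of Corollary 5.2(b). They give a lower bound on every graph.

Choose $\eta$ with $\eta d^2e^{2J}\log q\le\varepsilon/4$. Outside the family of Lemma 6.2, inequality (2) gives $\Phi_B\le\Psi_\mu+\varepsilon n/2$. Outside the family of Theorem 6.1, applied with $\varepsilon/2$, we have $\Phi\le\Phi_B+\varepsilon n/2$. Together with $\Psi_\mu\le\min(\Phi,\Phi_B)$, these prove (a).

(b) Take the binary model $\theta_e(s,t)=-2J\,\mathbf 1[s=t]$ with no node potentials. Its strength is $J$. Uniform node beliefs give $\Phi_B\ge n\phi$, where

$$\phi=\log2+\frac d2\log\frac{1+e^{-2J}}2.$$

Coja-Oghlan et al. (2022, Theorem 1.1) prove that on the random $d$-regular graph, $\lim\mathbb E\Phi/n<\phi$ whenever

$$2J>\log\frac{\sqrt{d-1}+1}{\sqrt{d-1}-1}.$$

This condition is $\kappa>1$. Since $\Phi/n$ concentrates about its mean (their Equation 2.16), the first claim follows. For $q>2$, split one state into $q-1$ copies of weight $1/(q-1)$. This preserves $\Phi$, the strength and the lower bound on $\Phi_B$.

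For each fixed $g$, the girth exceeds $g$ with probability bounded away from zero (Bollobás, 1980). This gives the second claim. The last follows from (2). □

The proof also describes the marginals. In the setting of (a), inequality (13) shows that the true marginals are an average of beliefs $\tau^{x_S}$ whose mean Bethe value is within $\varepsilon n$ of the optimum.

## 7 ALL LOCALLY TREE-LIKE GRAPHS

Theorem 6.1 allows some exceptional graphs of large girth. We can rule them out at the cost of a constant factor in the coupling.

**Theorem 7.1.** *Suppose that either*

*(a) $J\le1/(2q\sqrt d)$, or*

*(b) $q=2$ and $J\le\beta/\sqrt d$, where $0<\beta<1/2$ and $d\ge d_0(\beta)$.*

*Then along every locally tree-like sequence of graphs of maximum degree at most $d$,*

$$\sup_{\theta\in\Omega_J(G)}|\Phi(\theta)-\Phi_B(\theta)|=o(n).$$

For binary models of large degree, this is within a factor of two of the threshold $\beta=1$ from Theorem 3.1(b). By (2), the lower bounds of Corollary 5.2(b) become tight on these sequences as $r$ grows.

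*Proof.* In both cases $\kappa<1$, so Corollary 5.2(b) and (2) give $\Phi\ge\Phi_B-o(n)$. For the converse, we make the Bethe objective concave by penalizing $o(n)$ directions, and then reverse the clamping inequality. All estimates below are uniform in $\theta$, and $|\cdot|$ is the Euclidean norm.

*Step 1: the Hessian.* For node beliefs $p=(p_j)$, let $F(p)$ be the maximum of $\mathcal F_1$ over the edge beliefs. The set of couplings depends continuously on the marginals, so $F$ is continuous. At positive $p$ the maximizer is positive and nondegenerate, so $F$ is smooth there.

The function $f_e$ in Lemma 4.2 is orthogonal to all functions whose two conditional expectations vanish. It therefore has the least norm among admissible edge perturbations. Hence, in the direction $u_j=p_jf_j$, the second derivative of $F$ is $-\mathcal H(f)$, where

$$\mathcal H(f)=\|f\|^2+\sum_eQ_e(f_j,f_k).$$

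Each $u_j$ sums to zero, so $2|u_j|^2\le\|u_j\|_1^2\le\|f_j\|^2$. A zero-sum vector of unit $\ell_1$ norm is a convex combination of halved differences of coordinate vectors. It follows that

$$|u_j^\top\theta_{jk}u_k|\le J\|u_j\|_1\|u_k\|_1.$$

Let $\Theta$ be the symmetric $nq\times nq$ matrix whose edge blocks are the $\theta_{jk}$, with row and column means removed. Each block has operator norm at most $qJ$. Thus $\|\Theta\|\le\Lambda:=dqJ$. Its restriction to an induced tree has norm at most $\lambda_0:=2\sqrt{d-1}\,qJ$, by the usual bound on the spectral radius of a tree.

We claim that there are constants $\lambda>\lambda_0$ and $\gamma>0$ such that, for all positive $p$ and all $f$,

$$\mathcal H(f)+u^\top\Theta u\ge\lambda|u|^2+\gamma\|f\|^2.\tag{14}$$

Put $K_e=\tau_e/(p_j\otimes p_k)$ and $B_e=K_e-1-\log K_e$, entrywise. By Lemma 4.1, $\log K_e$ equals $\theta_e$ up to row and column terms. The likelihood ratio bound in its proof gives $|\log K_e|\le4J$. Since $\langle f_k,R_{kj}f_j\rangle=u_j^\top K_eu_k$, Lemma 4.2(iii) yields

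$$\mathcal H(f)+u^\top\Theta u\ge\|f\|^2-2\sum_eu_j^\top B_eu_k.\tag{15}$$

In case (a), $4J\le1/\sqrt d$, so the entries of $B_e$ lie in $[0,1/d]$. Subtracting the constant $1/(2d)$ shows that $|u_j^\top B_eu_k|\le\|f_j\|\|f_k\|/(2d)$. The right side of (15) is then at least $\frac12\|f\|^2$. As $\lambda_0<1$, we may take any $\lambda\in(\lambda_0,1)$ and $\gamma=(1-\lambda)/2$.

In case (b), take $\mathcal X=\{-1,1\}$. Let $b_j$ be the mean of $p_j$, and write $u_j(s)=sv_j/2$. Then

$$|u_j|^2=v_j^2/2,\qquad\|f_j\|^2=v_j^2/(1-b_j^2)\ge(1+b_j^2)v_j^2.$$

We have $K_e(s,t)=1+a(s-b_j)(t-b_k)$ with $a=O(J)$. Expanding $B_e=\frac12(K_e-1)^2+O(J^3)$ gives

$$u_j^\top B_eu_k=\big(2a^2b_jb_k+O(J^3)\big)v_jv_k,$$

with absolute constants. The identity $av_jv_k=u_j^\top(\theta_e+B_e)u_k$ gives $|a|\le J+O(J^2)$. With $\lambda=4\beta>\lambda_0$, we obtain

$$\lambda|u|^2+2\sum_eu_j^\top B_eu_k\le\sum_j\big(2\beta+2\beta^2b_j^2+O(d^{-1/2})\big)v_j^2\le\big(2\beta+O(d^{-1/2})\big)\|f\|^2.$$

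This proves (14) for large $d$.

*Step 2: a low-rank penalty.* Let $P$ project onto the eigenvectors of $\Theta$ with eigenvalue above $\lambda$. Closed walks of length $2t$ stay in a ball of radius $t$. Hence, for each fixed $t$,

$$\lambda^{2t}\operatorname{rank}P\le\operatorname{tr}\Theta^{2t}\le nq\lambda_0^{2t}+o(n).$$

It follows that $\operatorname{rank}P=o(n)$. For $z$ in the range of $P$, define

$$F_z(p)=F(p)-\tfrac\Lambda2|Pp-z|^2.$$

Its negative second derivative is $\mathcal H(f)+\Lambda|Pu|^2$, which we write as $\langle f,Af\rangle$ with $A$ self-adjoint on $\bigoplus_jL_j$. Since $u^\top\Theta u\le\lambda|u|^2+\Lambda|Pu|^2$, inequality (14) gives $A\succeq\gamma\,\mathrm{Id}$.

*Step 3: curvature at one node.* Fix $r\geq1$ and an $r$-acyclic node $i$. Extend $g\in L_i$ through its ball by conditional expectations, as in Theorem 5.1, and call the result $\hat g$. The squared norms at depth $s$ sum to at most $2\kappa^s\|g\|^2$.

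By Lemma 4.2(i), the edges inside the ball cancel every component of $\hat g$ except the one at $i$. So $A\hat g-g$ comes only from edges leaving the ball and from the penalty. Let $t_i$ be the sum of the diagonal entries of $P$ over the ball. Any $u$ supported there has $|Pu|^2\le t_i|u|^2$. Therefore

$$\|A\hat g-g\|\le\xi_i\|g\|,\qquad\xi_i=C\big(\kappa^{r/2}+\sqrt{t_i}\big),$$

where $C$ depends only on $d,q,J$. It follows that

$$\langle g,A^{-1}g\rangle=\langle g,\hat g\rangle-\langle g,A^{-1}(A\hat g-g)\rangle\le(1+\xi_i/\gamma)\|g\|^2.$$

Taking $g=f_i$ in $\langle f,g\rangle^2\le\langle f,Af\rangle\langle g,A^{-1}g\rangle$ gives

$$\langle f,Af\rangle\ge(1-\epsilon_i)\|f_i\|^2,\qquad\epsilon_i=\min(1,\xi_i/\gamma).$$

At nodes that are not $r$-acyclic, this holds with $\epsilon_i=1$. The $\epsilon_i$ do not depend on $p$ or $z$. Thus $F_z(p)-(1-\epsilon_i)H(p_i)$ is concave for each $i$, and by continuity this extends to the boundary. Since $\sum_it_i\le d^{r+1}\operatorname{rank}P$,

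$$\sum_i\epsilon_i\le C\kappa^{r/2}n/\gamma+o(n).\tag{16}$$

*Step 4: clamping.* Let $U(x_1,\dots,x_i)$ be the maximum of $F_z$ with the first $i$ beliefs fixed to the indicated point masses. Mix the maximizers for the different values of $x_i$ with weights $w$ proportional to $e^U$. Concavity gives

$$U(x_{<i})\ge\sum_sw_sU(x_{<i},s)+(1-\epsilon_i)H(w)\ge\log\sum_se^{U(x_{<i},s)}-\epsilon_i\log q.$$

Write $\mathbf 1_x$ for the vector of point masses at $x$. Iterating, and using $F_z\le\Phi_B$, we get

$$\log\sum_x\exp\Big\{\theta(x)-\tfrac\Lambda2|P\mathbf 1_x-z|^2\Big\}\le\Phi_B+\log q\sum_i\epsilon_i.\tag{17}$$

The vectors $P\mathbf 1_x$ lie in a ball of radius $\sqrt n$ in the range of $P$. For $\eta\in(0,1)$, this ball has an $\eta\sqrt n$-net of size at most $(3/\eta)^{\operatorname{rank}P}=e^{o(n)}$. Exponentiate (17), sum over $z$ in the net, and use (16):

$$\Phi\le\Phi_B+\big(\Lambda\eta^2/2+C\kappa^{r/2}\gamma^{-1}\log q\big)n+o(n).$$

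Let $n\to\infty$, and then let $\eta\to0$ and $r\to\infty$. □

## 8 OTHER RELATED WORK

The objective $\mathcal F_\mu$ is that of fractional BP (Wiegerinck and Heskes, 2003). Behjoo and Chertkov (2023) study weights between those of TRBP and BP. Ours lie between BP and mean field, which is the limit $\mu\to+\infty$. Negative TRBP reaches naïve mean field from the other side, as $\mu\to-\infty$. Its weights are valid at every coupling strength, while ours depend on $J$.

The strategy of proving a lower bound by clamping one variable at a time is due to Weller and Jebara (2014), who treated the Bethe approximation of attractive binary models. Weller and Domke (2016) proved clamping inequalities for mean field and TRBP. Watanabe and Fukumizu (2009) expressed the Bethe Hessian through edge correlations. Theorem 5.1 adds the observation that one direction, supported on a tree, suffices to make clamping monotone. Only squared correlations accumulate along that tree. This is why $\tanh^2J$ replaces $\tanh J$, and why signs play no role.

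Beyond uniqueness, the Bethe formula was known on locally tree-like graphs for ferromagnetic Ising models (Dembo and Montanari, 2010) and for homogeneous two-spin models on regular bipartite graphs (Sly and Sun, 2014). For the Ising antiferromagnet on a random regular graph, it holds up to the Kesten–Stigum threshold (Coja-Oghlan et al., 2022). Counting and sampling algorithms now reach that threshold as well (Bencs et al., 2026; Chen et al., 2026; Galanis et al., 2026). The same threshold determines when the free zero-field Ising measure on the tree is a factor of i.i.d. (OpenAI, 2026). These results concern ferromagnetic or homogeneous models. Theorem 3.1 allows a different, adversarially chosen potential on every node and edge.

Montanari and Ren (2026) allow general Ising couplings. They show that the free energy is a local function when the spectrum of the coupling matrix lies in an interval of length less than one. For couplings $\pm J$ on locally tree-like regular graphs, this requires $J<1/(4\sqrt{d-1})$ and restricts outlying eigenvalues. Theorem 7.1 needs no spectral hypothesis, doubles the range for large $d$, and identifies the value. Their theorem, unlike ours, also covers graphs with many short cycles. Treating a few large eigenvalues separately is a device used by Basak and Mukherjee (2017) and Koehler et al. (2022). Narang (2026) uses girth to bound the number of such eigenvalues.

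The Bethe entropy is a familiar first moment exponent (Bowen, 2010; Vontobel, 2013; Backhausz et al., 2021). Austin (2016) uses many independent copies in sofic entropy, and Coja-Oghlan and Perkins (2019) use pinning to obtain Bethe states. The preprint arXiv:2612.51040 combines pinning with independent copies to bound the entropy of a planted model. Theorem 6.1 uses these ingredients to obtain one property of the graph that controls every distribution on it. We are not aware of an earlier statement with this uniformity.

## 9 EXAMPLES

Consider an Ising model with couplings $\pm J$ and no fields. Uniform messages are a fixed point of (1) for any nonzero weights, with value

$$n\log2+\sum_e\mu_e\log\cosh(J/\mu_e).\tag{18}$$

### 9.1 A FRUSTRATED SQUARE

Take a four-cycle with one negative coupling, so that $\Phi=4\log(2\cosh J)+\log(1-\tanh^4J)$. Put weight $1+\delta$ on the two edges at node 1, and weight one on the others.

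Theorem 5.1 applies with $\delta=\sinh^2J$. Use the star at node 1, and the whole remaining path at each later node. Conversely, expanding (18) shows that a lower bound requires $\delta\ge(1-o(1))J^2$ as $J\to0$. The test (4) is therefore exact to leading order here.

### 9.2 REGULAR GRAPHS

Negative TRBP has $\mu_e\ge1$ on its positive tree and $\mu_e\le0$ elsewhere. Its value (18) is thus at most $n\log2+(n-1)\log\cosh J$, however many edges the graph has. The table compares the methods at this fixed point, using the weights of Corollary 5.2. Entries are per node, with $\log2$ subtracted, and hold for every sign pattern.

| Graph | Coupling | Our weight | Negative TRBP, at most | Our lower bound | BP estimate |
|---|---|---|---|---|---|
| Large toroidal grid | $J=0.2$ | 1.141 | 0.020 | 0.035 | 0.040 |
| 3-regular, girth $\ge12$ | $\tanh J=0.6$ | 1.105 | 0.223 | 0.307 | 0.335 |
| 10-regular, girth $\ge8$ | $\tanh J=0.2$ | 1.033 | 0.020 | 0.099 | 0.102 |

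The last two rows lie beyond the uniqueness threshold.

## 10 CONCLUSION

Edge weights above one turn reweighted BP into a lower bound for models with arbitrary signs, fields and alphabets. The weights can approach those of ordinary BP precisely up to the Kesten–Stigum threshold. In that range the optimized bound is asymptotically exact on nearly all graphs, uniformly in the potentials.

Two questions remain open. We have not shown that exactness on *every* locally tree-like sequence extends from the range of Theorem 7.1 to the threshold itself. We also do not know for which graphs a near-optimal fixed point can be found efficiently throughout this range.
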